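# Network Structures for Finite Mode Turing Instability in Biomolecular Communication Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the reaction networks that admit finite mode Turing instability when one prescribed, degrading molecule diffuses. Hori, Miyazako, Kumagai and Hara proved that three species are necessary and found a necessary sign condition for three-species cascades. We derive necessary and sufficient conditions for any number of species. Suppose that the signs and strengths of the interactions are free and that the strongly connected component of the diffuser has at least four species. Then the instability is possible exactly when some cycle of this component avoids the diffuser or misses two or more of its species. The criterion extends to several diffusers. For prescribed signs, with self-activation of the non-diffusing species allowed, we classify all tree networks. In particular, exactly three of the $2^{n-1}$ loop sign patterns fail for a cascade of $n\ge3$ species ending at the diffuser. For arbitrary signed networks, we give an exact criterion when every interaction passes through sufficiently many intermediate species.

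## I. Introduction

Engineered cells typically communicate through one small signaling molecule, while their other molecules stay inside the cell. A population of such cells can nevertheless form spatial patterns by the mechanism of Turing [1], as Hsia *et al.* [2] showed with an oscillator quenched by a diffusible molecule. Since a biocircuit is wired before its rates are tuned, a designer needs to know which wirings can produce this instability at all.

Hori *et al.* [3], building on [4], studied *finite mode* Turing instability, in which the fastest growing mode has a finite, non-zero wavenumber. They proved that it requires at least three species. For three species, they derived parameter conditions and a necessary sign condition for cascades. The network structure of three-gene circuits is also the subject of [5].

Other work lets the diffusion coefficients vary. Conditions on the Jacobian, mostly in terms of unstable subsystems, were obtained for three species in [6], [7] and for larger systems in [8], [9]. Marcon *et al.* [10] screened networks of three and four species with two diffusers. Diego *et al.* [11] developed a graph theory for networks of any size, but their conditions for oscillatory instability are only sufficient. This matters here, because finite mode instability with one diffuser is always oscillatory [3, Theorem 2]. To our knowledge, no exact structural criterion for a prescribed single diffuser was available beyond three species.

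In this paper, we give three such criteria, all for the linearized system. Theorem 1 decides every network whose signs may be chosen freely. It replaces the bound $n\ge3$ of [3, Theorem 1] by a necessary and sufficient condition that can be checked in linear time. Theorem 2 decides every tree network with prescribed signs, for any position of the diffuser. It contains [3, Proposition 2] and its converse. Theorem 3 decides every network with prescribed signs, provided that each interaction passes through sufficiently many intermediate species.

Section II describes the model, and Section III develops tools for excluding and constructing instability. Section IV treats networks with free signs and Section V those with prescribed signs. Section VI concludes. The longer proofs are collected in the Appendix.

We write $j=\sqrt{-1}$ and denote the open right half-plane by $\mathbb C_+$. The largest real part of an eigenvalue of $X$ is $\alpha(X)$, with $\alpha=-\infty$ for an empty matrix. A matrix or polynomial is Hurwitz if all its eigenvalues or roots have negative real part.

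## II. Modeling of Networks with a Single Diffuser

### A. Model description

Consider $n$ species of which only the last one diffuses. The others are called *internal*. Around a homogeneous equilibrium, the linearized dynamics are

$$
\frac{\partial \boldsymbol x}{\partial t}=A\boldsymbol x+\mu E\nabla^2\boldsymbol x,\qquad
A=\begin{bmatrix}A_{\rm circ}&\boldsymbol a_{\rm cd}\\ \boldsymbol a_{\rm dc}&a_{\rm diff}\end{bmatrix},\qquad E=\mathrm{diag}(0,\dots,0,1),
$$

with Neumann boundary conditions. As in [3], we always assume $a_{\rm diff}<0$. We call $\delta_i:=-a_{ii}$ the *rate* of species $i$.

A spatial mode on which $-\mu\nabla^2$ has the eigenvalue $\lambda$ is governed by $A-\lambda E$. Any $\lambda>0$ can be assigned to a given non-constant mode by the choice of $\mu$. The characteristic polynomial of the mode is

$$
p_\lambda(s)=\chi(s)\,\big(s+\kappa-g(s)\big),\qquad \kappa:=\lambda-a_{\rm diff}>0,
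$$

where $\chi(s):=|sI-A_{\rm circ}|$ and $g(s):=\boldsymbol a_{\rm dc}(sI-A_{\rm circ})^{-1}\boldsymbol a_{\rm cd}$.

**Definition 1** ([3]). *The matrix $A$ is finite mode Turing unstable if it is Hurwitz and $\alpha(A-\lambda E)>\max\{0,\alpha(A_{\rm circ})\}$ for some $\lambda>0$.*

The paper [3] also assumes stabilizability, detectability and that $\chi$ has no imaginary roots. Our impossibility results do not need these assumptions. Our constructions satisfy them, because both $A$ and $A_{\rm circ}$ will be Hurwitz.

### B. Graph theoretic formulation

A *network* is a directed graph without self-loops on the set of species. A *realization* is a matrix $A$ with $a_{\rm diff}<0$ such that, for $i\ne k$, we have $a_{ik}\ne0$ exactly when $k\to i$ is an arc. The internal diagonal entries are unrestricted. In a *signed network*, the signs of the off-diagonal entries are prescribed as well. A network *admits instability* if some realization is finite mode Turing unstable.

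Paths and cycles are directed and simple. The weight $w(Z)$ of a path or cycle $Z$ is the product of the entries along it, and its sign is that of $w(Z)$. The *core* is the strongly connected component of the diffuser. An *ear* of a subnetwork $Z$ is a path or cycle that uses no arc of $Z$, starts and ends in $Z$, and has no inner vertex in $Z$.

A *witness* is a realization for which $A$ and $A_{\rm circ}$ are Hurwitz and $\alpha(A-\lambda E)>0$ for some $\lambda>0$.

**Lemma 1.** *The following hold for both signed and unsigned networks.*

*(a) A network admits instability if and only if it has a witness.*

*(b) If a subnetwork containing the diffuser has a witness, so does the network. A negative diagonal can be preserved.*

*(c) A network admits instability if and only if its core does.*

**Proof.** (a) A witness satisfies Definition 1. Conversely, if $A$ satisfies it, then $A-\gamma I$ is a witness for any $\gamma$ strictly between the two sides of the inequality.

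(b) Give the missing vertices rate 1 and the missing arcs sufficiently small weights. The spectral conditions on a witness are open.

(c) The matrices $A-\lambda E$ and $A_{\rm circ}$ are block triangular with respect to the strongly connected components, and only the core block depends on $\lambda$. Thus the core block of a witness is a witness. The converse follows from (b). $\square$

## III. Instability Analysis Method for Linearized Model

### A. Excluding instability by the direction of the root locus

Let $F(s):=s-g(s)$. A *crossing* is a pair $\kappa,\omega>0$ with $F(j\omega)=-\kappa$.

**Lemma 2.** *Suppose that $A$ and $A_{\rm circ}$ are Hurwitz and that $\mathrm{Re}\,F'(j\omega)>0$ at every crossing. Then $A-\lambda E$ is Hurwitz for all $\lambda\ge0$.*

**Proof.** Otherwise there is a smallest $\lambda_*>0$ for which $p_{\lambda_*}$ is not Hurwitz, and it has a root $j\omega$ with $\omega\ge0$. Since $p_\lambda(0)=p_0(0)+\lambda\chi(0)>0$, we have $\omega>0$ and hence a crossing. The root satisfies $ds/d\lambda=-1/F'(j\omega)$, which has negative real part. It therefore lies in $\mathbb C_+$ for $\lambda$ slightly below $\lambda_*$, a contradiction. $\square$

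**Lemma 3.** *Suppose that $A$ is Hurwitz with negative diagonal, and that every cycle of its network contains the diffuser and misses at most one vertex. Then $A-\lambda E$ is Hurwitz for all $\lambda\ge0$.*

**Proof.** The internal circuit is acyclic, so $\chi=\prod_{i<n}(s+\delta_i)$ and

$$
g(s)=\sum_{\text{cycles }Z}w(Z)\prod_{i\in Z,\ i\neq n}\frac1{s+\delta_i}. \tag{1}
$$

Hence $g=b/\chi$ for a real polynomial $b$ of degree at most one. At a crossing, $g(j\omega)=\kappa+j\omega\neq0$, so $n\ge2$ and

$$
F'(j\omega)=1+(\kappa+j\omega)\Big(\sum_{i<n}\frac1{\delta_i+j\omega}-\frac{b'}{b(j\omega)}\Big).
$$

Put $\theta_i=\arg(\delta_i+j\omega)\in(0,\pi/2)$ and $\Theta=\sum_{i<n}\theta_i$. The argument of $b(j\omega)$ is $\zeta=\Theta+\arg(\kappa+j\omega)$. Since $\omega b'=\mathrm{Im}\,b(j\omega)$, we have $\omega b'/b(j\omega)=e^{-j\zeta}\sin\zeta$. Similarly, $\omega/(\delta_i+j\omega)=e^{-j\theta_i}\sin\theta_i$. Substitution gives

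$$
\mathrm{Re}\,F'(j\omega)=\sin^2\Theta+\sum_{i<n}\sin^2\theta_i+\frac{\kappa}{2\omega}\Big(\sum_{i<n}\sin2\theta_i-\sin2\Theta\Big).
$$

This is positive, because $|\sin2\Theta|\le\sum|\sin2\theta_i|=\sum\sin2\theta_i$. Lemma 2 applies. $\square$

### B. Constructing instability

The first construction combines two-time-scale reduction [12] with the classical phenomenon of conditional stability. Diffusion lowers the gain of the loop through a fast diffuser, and a conditionally stable loop becomes unstable when its gain is lowered.

Choose a set $\mathcal F$ of *fast* vertices that either contains no cycle or is the vertex set of a negative two-cycle. Internal fast vertices have rate 1. The other vertices are *slow*. Let $M$ be the diagonal matrix with entries 0 on $\mathcal F$ and 1 elsewhere, let $M_{\rm circ}$ be its internal block, and define

$$
p^0_\lambda=|sM-A+\lambda E|,\qquad \chi^0=|sM_{\rm circ}-A_{\rm circ}|,\qquad g^0=\boldsymbol a_{\rm dc}(sM_{\rm circ}-A_{\rm circ})^{-1}\boldsymbol a_{\rm cd}.
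$$

For an acyclic internal circuit, $g^0$ is given by (1) with the fast factors omitted, and $\chi^0$ is the product of the slow internal factors $s+\delta_i$. We use four target functions:

$$
\begin{aligned}
g_1&=-\frac{(s+9)(s+67)}{(s+1)(s+2)(s+3)}=-\frac{264}{s+1}+\frac{455}{s+2}-\frac{192}{s+3},\\
g_2&=\frac1{32}\Big(\frac{15}{s+1}-\frac{238}{s+2}+\frac{407}{s+3}\Big),\\
g_3&=-\frac3{s+1}-\frac{50}{(s+1)^3},\qquad
g_4=\frac{23/3}{s+2}-\frac{128/5}{(s+3)^2}.
\end{aligned}
$$

**Lemma 4.** *Suppose that $\chi^0$ is Hurwitz and that one of the following holds.*

*(a) $p_0^0$ is Hurwitz, and $p_\lambda^0$ has a root in $\mathbb C_+$ for some $\lambda>0$.*

*(b) The diffuser is fast, and $g^0=g_i$ or $g^0=g_i-\frac12$ for some $i$.*

*Then the signed network of $A$ has a witness. Its diagonal is negative if that of $A$ is.*

The second construction applies the quenched oscillator idea of [2] to an arbitrary negative cycle $C$ that avoids the diffuser. Let $P$ be a path from $n$ to $u\in C$ and $Q$ a path from $v\in C$ to $n$, both without inner vertices on $C$. Let $\ell$ be the sum of their numbers of inner vertices. We call $P$ and $Q$ *disjoint* if they share no inner vertex.

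Choose $\theta\in(0,\pi/2)$ and angles $\theta_k\in(0,\pi/2]$, $k\in C$, with $\sum\theta_k=\pi$. Let $\Theta$ be the sum of the $\theta_k$ over the segment of $C$ from $u$ to $v$, ends included. This segment is $\{u\}$ if $u=v$. Define $\varphi\in[0,\pi/2)$ by

$$
\tan\varphi=\sum_{k\in C}\sin\theta_k\cos\theta_k\Big/\sum_{k\in C}\sin^2\theta_k .
$$

**Lemma 5.** *Suppose that $P$ and $Q$ are disjoint, or that they are shortest paths from $n$ to $C$ and from $C$ to $n$. There is $\sigma\in\{\pm1\}$, independent of the angles, such that the signed network has a witness whenever*

$$
\sigma\sin(\Theta+\varphi+\ell\theta)>0. \tag{2}
$$

*For disjoint paths, $\sigma$ is the sign of the cycle formed by $P$, the segment and $Q$. The witness has negative diagonal if the paths are disjoint or all $\theta_k<\pi/2$.*

These lemmas are proved in Appendices A and B.

### C. Example: a ring with a shortcut

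The ring $4\to1\to2\to3\to4$ with the shortcut $4\to3$ realizes $g_3$. Lemma 4 leads to

$$
A=\begin{bmatrix}-1&0&0&50\\1&-1&0&0\\0&1&-1&3\\0&0&-1000&-500\end{bmatrix},
$$

with $p_\lambda=(s+500+\lambda)(s+1)^3+3000(s+1)^2+50000$. By the Routh–Hurwitz test, $p_0$ is Hurwitz and $p_{1000}$ has roots in $\mathbb C_+$.

The internal circuit has no feedback, and all proper principal submatrices of $A$ are Hurwitz. Tests based on unstable subsystems therefore miss this instability, a known limitation for $n\ge4$ [9, Remark 3.7]. If the shortcut is moved to $4\to2$, Lemmas 1 and 3 exclude the instability for all parameters.

## IV. Conditions on the Wiring for Turing Instability

### A. Networks with one diffuser

Our main result shows that the two constructions cover every network that admits instability.

**Theorem 1.** *Consider an unsigned network whose core has $N$ species. It admits finite mode Turing instability if and only if (A) or (B) holds.*

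*(A) $N=3$, and the core has a two-cycle that contains the diffuser and a two-cycle that avoids it.*

*(B) $N\ge4$, and the core has a cycle that avoids the diffuser or misses at least two species of the core.*

*In both cases, there is a witness with negative diagonal for which all principal submatrices of $A_{\rm circ}$ are Hurwitz.*

The proof is given in Appendix C. The case $N\le2$ is [3, Theorem 1], and (A) belongs to the three-species theory of [3]–[5]. The new part is the classification for all $N\ge4$.

The condition is checked in linear time by finding the core, testing its internal part for cycles, and finding a shortest cycle through the diffuser. The last assertion shows that self-activation is never needed when the signs can be chosen.

### B. Networks with several diffusers

Now prescribe any non-empty set of diffusers, each with a negative diagonal entry. In Definition 1, replace $E$ by a freely chosen diagonal matrix $D\ge0$ that is positive exactly on this set, and let $A_{\rm circ}$ be the block of the remaining species. Let $\mathcal T$ be the three-species network with the four arcs

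$$
d\to u,\qquad u\to v,\qquad v\to u,\qquad v\to d .
$$

**Corollary 1.** *In this setting, an unsigned network admits finite mode Turing instability if and only if some diffuser satisfies (A) or (B) in its own component, or some strongly connected component equals $\mathcal T$, with $d$ and at least one of $u,v$ diffusing.*

**Proof.** If a diffuser satisfies (A) or (B), take the witness of Theorem 1 and give the other diffusers small diffusion coefficients.

For $\mathcal T$, give all vertices rate 1, the two-cycle weight 2 and the three-cycle weight $-2$. When only $d$ diffuses, $p_\lambda=(s+1+\lambda)(s^2+2s-1)+2$. This is Hurwitz for $\lambda=0$ and has a positive root for $\lambda=2$. Take the remaining arc weights and diffusion coefficients small. Then $A_{\rm circ}$ is close to $-I$ or empty, and the instability persists.

Conversely, suppose that the network admits instability but neither condition holds. As in Lemma 1, we may assume that it is strongly connected, that $A$ and $A_{\rm circ}$ are Hurwitz, and that $\alpha(A-\lambda D)>0$. By Theorem 1, there are at least two diffusers.

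If a cycle avoids a diffuser $d$, the failure of (A) and (B) forces the network to be $\mathcal T$, which is excluded. Thus every cycle contains all diffusers and, since (B) fails, misses at most one vertex. The non-diffusing species then form an acyclic network, so the diagonal of $A$ is negative. Applying Lemma 3 to one diffuser after another shows that $A-\lambda D$ is Hurwitz, a contradiction. $\square$

## V. Application to Activation–Repression Circuit Synthesis

### A. Cascades and trees

A *tree network* consists of pairs of opposite arcs, called *edges*, that form a tree. The sign of an edge is that of its two-cycle. Thus an edge is negative when one species activates the other and is repressed by it.

**Theorem 2.** *A signed tree network, with unrestricted internal diagonal entries, admits finite mode Turing instability if and only if none of the following holds.*

*(T1) No edge is negative.*

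*(T2) The negative edges are exactly those incident with the diffuser.*

*(T3) The diffuser is a leaf, and the negative edges are exactly those incident with its neighbor.*

*(T4) The tree is a path on three vertices with the diffuser in the middle.*

*(T5) The tree is a path on four vertices, the diffuser is not an end, and all edges are negative.*

The proof is given in Appendix D. For a path that ends at the diffuser, only (T1)–(T3) can occur.

**Corollary 2.** *Consider the cascade $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow n$ with $n\ge3$ and prescribed signs, and let $r_i=a_{i,i+1}a_{i+1,i}$. It admits finite mode Turing instability if and only if $\{i: r_i<0\}$ is none of $\emptyset$, $\{n-1\}$ and $\{n-2,n-1\}$.*

For $n=3$, the only remaining pattern is $r_1<0<r_2$, the necessary condition of [3, Proposition 2]. In general, $2^{n-1}-3$ patterns remain.

### B. General networks with intermediate species

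A regulatory interaction is often a chain of steps such as transcription, translation and maturation. A *subdivision* of a signed network replaces each arc by a path of the same sign through zero or more new internal species, called *intermediates*.

**Theorem 3.** *There is an absolute constant $\nu_0$ such that the following hold for every signed network.*

*(a) If the core has no negative cycle or consists of a single cycle, then no subdivision admits finite mode Turing instability.*

*(b) Otherwise, every subdivision with at least $\nu_0$ intermediates on each arc admits it, with negative diagonal. Three intermediates on each arc suffice, except possibly when the core has exactly one cycle through the diffuser and this is its only negative cycle.*

The proof is given in Appendix E. It does not provide a numerical value of $\nu_0$. Theorem 2 shows that (b) fails if the requirement of intermediates is dropped.

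## VI. Conclusion

We have determined, for any number of species, which wirings admit finite mode Turing instability with one or several prescribed, degrading diffusers. For one diffuser and prescribed signs, we have classified all tree networks and all sufficiently subdivided networks. An exact classification of the remaining signed networks is open. The results concern linear instability, and the stability of the resulting nonlinear patterns requires further study.

## Appendix

### A. Proof of Lemma 4

(a) Let $X$ be one of $A$, $A-\lambda E$ and $A_{\rm circ}$. Its block on the fast vertices is Hurwitz by the choice of $\mathcal F$. Let $X_\varepsilon$ be obtained by dividing the fast rows by $\varepsilon>0$.

The corresponding polynomial $p_0^0$, $p_\lambda^0$ or $\chi^0$ has degree equal to the number of slow rows. It is the limit of suitable multiples of $|sI-X_\varepsilon|$ as $\varepsilon\to0$, so that many eigenvalues of $X_\varepsilon$ tend to its roots. The slow rows of $\varepsilon X_\varepsilon$ tend to zero. Hence the other eigenvalues, multiplied by $\varepsilon$, tend to those of the fast block.

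Thus $A_\varepsilon$ is a witness for small $\varepsilon$, with $\lambda$ replaced by $\lambda/\varepsilon$ if the diffuser is fast.

(b) Expansion gives $1-g_i=q/d$, where $q=(s^2+t)(s+z)$ and $d=s^3+\beta_2s^2+\beta_1s+\beta_0$ are as follows. The last column is $\Delta=tz+\beta_0-z\beta_1-t\beta_2$.

| $i$ | $d(s)$ | $t$ | $z$ | $\Delta$ |
|---|---|---|---|---|
| 1 | $(s+1)(s+2)(s+3)$ | $87$ | $7$ | $16$ |
| 2 | $(s+1)(s+2)(s+3)$ | $1/4$ | $1/4$ | $29/16$ |
| 3 | $(s+1)^3$ | $9$ | $6$ | $10$ |
| 4 | $(s+2)(s+3)^2$ | $3/5$ | $1/3$ | $32/5$ |

Write $g^0=g_i-c$ with $c\in\{0,\frac12\}$, and put $\kappa=1-c+\tau$. Then $p^0_\lambda=\chi^0(\kappa-g^0)=(q+\tau d)\chi^0/d$. In the closed right half-plane, it has the same roots as the cubic $q+\tau d$. For small $|\tau|$, this cubic has positive coefficients and Hurwitz determinant

$$
(z+\tau\beta_2)(t+\tau\beta_1)-(1+\tau)(tz+\tau\beta_0)=-\Delta\tau+O(\tau^2).
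$$

It is therefore Hurwitz for small $\tau<0$ and has roots in $\mathbb C_+$ for small $\tau>0$. Choose $-a_{\rm diff}$ slightly below $1-c$ and apply (a). $\square$

### B. Proof of Lemma 5

By Lemma 1(b), it suffices to treat the subnetwork $C\cup P\cup Q$.

**Step 1: weak coupling.** Suppose that $B=A_{\rm circ}$ has a simple eigenvalue $s_0$ with $\mathrm{Im}\,s_0>0$, and that all eigenvalues other than $s_0,\bar s_0$ have smaller real part. Suppose also that the residue $\rho$ of $g$ at $s_0$ has $\mathrm{Re}\,\rho>0$. We construct a witness.

Replace $B$ by $(B-\mathrm{Re}\,s_0\,I)/\mathrm{Im}\,s_0$. This preserves $\rho$ and the signs of the arcs, and gives $s_0=j$. Multiply $\boldsymbol a_{\rm cd}$ by $\varepsilon>0$. For fixed $\kappa>0$, the root of $\chi(s)(s+\kappa-\varepsilon g(s))$ near $j$ has real part $\varepsilon f(\kappa)+O(\varepsilon^2)$, where

$$
f(\kappa)=\mathrm{Re}\frac{\rho}{\kappa+j}=\frac{\kappa\,\mathrm{Re}\,\rho+\mathrm{Im}\,\rho}{\kappa^2+1}.
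$$

All roots other than this one and its conjugate stay in the left half-plane.

We have $f'(0)>0$, and $f(\kappa)$ tends to zero from above as $\kappa\to\infty$. Hence $f$ attains a positive maximum over $[0,\infty)$ at some $\kappa_1>0$, and $f(\kappa_0)<f(\kappa_1)$ for small $\kappa_0>0$. Choose $f_*$ strictly between $\max\{0,f(\kappa_0)\}$ and $f(\kappa_1)$. For small $\varepsilon$,

$$
\begin{bmatrix}B&\varepsilon\boldsymbol a_{\rm cd}\\ \boldsymbol a_{\rm dc}&-\kappa_0\end{bmatrix}-\varepsilon f_*I
$$

is a witness, with $\lambda=\kappa_1-\kappa_0$. Its diagonal is negative if no diagonal entry of the original $B$ exceeds $\mathrm{Re}\,s_0$.

**Step 2: the cycle.** Set $\delta_k=\cot\theta_k\ge0$ on $C$, and $w(C)=-K$ with $K=\prod(\sin\theta_k)^{-1}$. The block $B_C$ of the cycle has characteristic polynomial $\prod(s+\delta_k)+K$. Since $j+\delta_k=e^{j\theta_k}/\sin\theta_k$, it vanishes at $j$. The root is simple, because $\sum(j+\delta_k)^{-1}$ is non-zero, with argument $\varphi-\pi/2$.

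Let $s$ be any root with $\mathrm{Re}\,s\ge0$ and $\mathrm{Im}\,s\ge0$. It is not real, and comparing moduli gives $\mathrm{Im}\,s\le1$. Hence $0<\arg(s+\delta_k)\le\theta_k$. These arguments sum to an odd multiple of $\pi$, so each equals $\theta_k$. Comparing moduli again gives $s=j$. Thus all eigenvalues of $B_C$ other than $\pm j$ have negative real part.

Let $S$ be the segment from $u$ to $v$. The residue of the $(v,u)$ entry of $(sI-B_C)^{-1}$ at $j$ is

$$
\rho_C=\frac{w(S)\prod_{k\in S}(j+\delta_k)^{-1}}{\sum_{k\in C}(j+\delta_k)^{-1}},
$$

which is a positive multiple of $w(S)e^{j(\pi/2-\Theta-\varphi)}$.

**Step 3: the paths.** Give all inner vertices of $P$ and $Q$ the rate $\delta=\cot\theta$. If the paths are disjoint, then $\rho=w(P)w(Q)(j+\delta)^{-\ell}\rho_C$. Its real part has the sign of the left side of (2), and Step 1 applies.

Otherwise, the paths are shortest. Let $W_P$ and $W_Q$ be the sums of the weights of all shortest paths in $P\cup Q$ from $n$ to $C$ and from $C$ to $n$, respectively. These are non-zero polynomials in the arc weights. Fix weights of the prescribed signs with $W_PW_Q\ne0$.

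Now multiply by $\eta>0$ the weights of all arcs that join internal vertices and are not in $C$. As $\eta\to0$, the matrix $B$ has a dominant pair of simple eigenvalues $s_\eta,\bar s_\eta$ with $s_\eta\to j$. Take convergent right and left eigenvectors $\boldsymbol r,\boldsymbol l$ with $\boldsymbol l^T\boldsymbol r=1$. Then $r_vl_u\to\rho_C$.

The only arc leaving $C$ is the first arc of $Q$. Solving the eigenvector equations outside $C$ by a Neumann series therefore gives

$$
\boldsymbol a_{\rm dc}\boldsymbol r=\eta^{b}(j+\delta)^{-b}\,r_v\,(W_Q+o(1)),
$$

where $b$ is the number of inner vertices of $Q$. The same argument applies to $\boldsymbol l^T\boldsymbol a_{\rm cd}$ and $P$. Their product is the residue

$$
\rho=\eta^\ell(j+\delta)^{-\ell}\big(W_PW_Q\rho_C+o(1)\big).
$$

Step 1 applies for small $\eta$, with $\sigma$ the sign of $W_PW_Qw(S)$. If all $\theta_k<\pi/2$, the diagonal entries of $B$ are fixed negative numbers while $\mathrm{Re}\,s_\eta\to0$, so the witness has negative diagonal. $\square$

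### C. Proof of Theorem 1

By Lemma 1, we may assume that the network equals its core.

**Necessity.** Suppose that there is a witness and that (A) and (B) fail. If the internal circuit is acyclic, the diagonal is negative because $A_{\rm circ}$ is Hurwitz. Every cycle contains the diffuser and misses at most one vertex, which contradicts Lemma 3.

Otherwise, $N=3$ and the network is $\mathcal T$ with $d=n$. Then $p_\lambda=(s+\kappa)(s^2+\beta_1s+\beta_0)+c$ with $\beta_0,\beta_1>0$ and $c$ constant. Its coefficients and its Hurwitz determinant $\beta_1(\kappa^2+\beta_1\kappa+\beta_0)-c$ are non-decreasing in $\kappa>0$. So it remains Hurwitz, again a contradiction.

**Sufficiency, Case 1: the internal circuit is acyclic.** By (B), some cycle $Z$ through $n$ misses at least two vertices. Fix an internal vertex $z\in Z$. We apply Lemma 4(b) to a subnetwork in which $z$ and two vertices outside $Z$ are slow and all others are fast. Each of its cycles will contain a slow vertex.

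Suppose first that some arc joins two vertices outside $Z$. Strong connectivity and acyclicity extend it to an ear of $Z$ with at least two inner vertices. Take two of them to be slow. The union of $Z$ and the ear has exactly two cycles $Z,Z'$, whose weights can be chosen independently.

- If $z\in Z'$, take all rates 1, $w(Z)=-3$ and $w(Z')=-50$. Then $g^0=g_3$.
- If $z\notin Z'$, take $\delta_z=2$, the other slow rates 3, $w(Z)=23/3$ and $w(Z')=-128/5$. Then $g^0=g_4$.

Suppose next that there is no such arc. Choose vertices $u_2,u_3$ outside $Z$, each with an ear of which it is the only inner vertex. By acyclicity, each ear bypasses a segment of $Z$, viewed as a path from $n$ to $n$. Give $z,u_2,u_3$ the rates $1,2,3$. Put $f_i=(s+1)/(s+i)$ if the cycle using only the ear of $u_i$ misses $z$, and $f_i=1/(s+i)$ otherwise. Then

$$
g^0=\frac{c_0}{s+1}\,(1+c_2f_2+c_3f_3+\iota\,c_2c_3f_2f_3),
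$$

where $c_0,c_2,c_3$ are arbitrary non-zero numbers. Here $\iota=1$ if a cycle uses both ears, and $\iota=0$ otherwise.

If $\iota=1$, the bracket factors. Taking $c_2=-1/f_2(-9)$, $c_3=-1/f_3(-67)$ and a suitable $c_0$ gives $g^0=g_1$. If $\iota=0$, expand

$$
(s+1)g_1=-1-\frac{455}{s+2}+\frac{384}{s+3}
$$

in terms of $1,f_2,f_3$. The coefficients of $f_2$ and $f_3$ are non-zero, and that of 1 is $-1$, $-456$, $191$ or $-264$. So $g^0=g_1$ is again attainable.

**Sufficiency, Case 2: the internal circuit has a cycle.** Call $(C,P,Q)$ *good* if $P$ and $Q$ are disjoint and we do not have $\ell=0$, $|C|=2$ and $u\ne v$ simultaneously. For a good triple, the sine in (2) can be made non-zero:

- If $\ell\ge1$, vary $\theta$.
- If $\ell=0$ and the segment misses a vertex of $C$, take one angle on the segment and one off it equal or close to $\pi/2$. Then $\Theta+\varphi$ is close to $\pi/2$.
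- If $\ell=0$ and the segment contains all vertices of $C$, then $|C|\ge3$, so $\Theta=\pi$ and $0<\varphi<\pi/2$.

Make $C$ negative, and choose the sign of the first arc of $P$ so that (2) holds. Lemma 5 then gives a witness. It remains to find a good triple.

Under (A), the two two-cycles give one with $u=v$. Under (B), choose $(C,P,Q)$ with minimal $\ell$. A common inner vertex of $P$ and $Q$ would lie on an internal closed walk, hence on an internal cycle, and that cycle would have smaller $\ell$. So the paths are disjoint.

If this triple is not good, it forms a copy of $\mathcal T$ with $d=n$. Since $N\ge4$, the copy has an ear with an inner vertex. There are four possibilities.

- Exactly one end is $n$. Replacing $P$ or $Q$ by the ear gives a good triple with $\ell\ge1$.
- The ends are $u$ and $v$. The ear and the opposite arc form an internal cycle of length at least three, which is good with the same $P,Q$.
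- Both ends are $u$, or both are $v$. The ear is an internal cycle. The triangle $n\to u\to v\to n$ supplies disjoint paths with $\ell=1$.
- Both ends are $n$. The ear and the triangle form a subnetwork to which Case 1 applies, because the ear misses $u$ and $v$.

In all cases, the witness on the chosen subnetwork has negative diagonal and at most one internal cycle. All principal submatrices of its $A_{\rm circ}$ are therefore Hurwitz. The perturbation in Lemma 1(b) preserves this property. $\square$

### D. Proof of Theorem 2

Root the tree at $n$. The depth of an edge is that of its endpoint farther from $n$. A *branch* consists of a child $u$ of $n$, called its *top*, the descendants of $u$, and the edges joining these vertices to their parents. Let $r_v$ be the weight of the two-cycle between $v$ and its parent. Schur complements give

$$
g=\sum_{u\text{ child of }n}\frac{r_u}{T_u},\qquad T_u=s+\delta_u-\sum_{v\text{ child of }u}\frac{r_v}{T_v}.
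$$

In $g^0$, the term $s+\delta_u$ is replaced by 1 when $u$ is fast.

Let $\mathcal S$ be the class of sums $\sum c_i/(s+y_i)$ with $c_i>0$ and distinct real $y_i$. Equivalently, these are the real rational functions that vanish at infinity and map the upper half-plane into the lower one. If all edges below $v$ are positive, then $1/T_v\in\mathcal S$, because the block of that subtree is diagonally similar to a symmetric matrix.

**Sufficiency.** We repeatedly use Lemma 1(b). Three configurations give a witness directly.

- A negative edge has depth at least three. Apply Lemma 5 to its two-cycle, with $u=v$, $\Theta=\pi/2$, $\varphi=0$ and $\ell\ge2$. Condition (2) reads $\sigma\cos\ell\theta>0$, which can be met for either $\sigma$.
- A negative edge of depth two lies below a positive edge. Lemma 5 applies with $\ell=0$, $\Theta=\pi/2$, $\varphi=0$ and $\sigma=1$.
- A top $u$ with $r_u<0$ has edges of both signs to its children. We have $-1/g_1=s-70+c_1/(s+9)+c_2/(s+67)$ with $c_1<0<c_2$. So $u$ and two children realize $T_u=-1/g_1$, and Lemma 4(b) applies with $r_u=-1$ and $\mathcal F=\{n\}$.

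If none of these occurs, each branch has one of three types:

- Type I has no negative edge.
- Type II has only its edge to $n$ negative.
- Type III has at least two vertices, and its negative edges are exactly those incident with its top.

We now determine which terms such branches can contribute to $g^0$. For $a\ne b$ and non-zero $c_1,c_2,c_1+c_2$, there are real $x,y$ with

$$
\frac{c_1}{s+a}+\frac{c_2}{s+b}=\frac{r}{s+x-r'/(s+y)},\qquad r=c_1+c_2,\quad r'=\frac{c_1c_2(a-b)^2}{r^2}. \tag{3}
$$

Indeed, take $y=(c_1b+c_2a)/r$ and $x=a+b-y$. Let $k\in\{1,2\}$.

(i) Type I branches with at least $k$ vertices in total realize any $k$ simple fractions with distinct poles and positive residues. Use $k$ tops, or one top and a child in (3). Type II branches do the same with negative residues.

(ii) By (3), a type III branch realizes two simple fractions with distinct poles whose residues have opposite signs and negative sum.

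(iii) A type III branch with at least $k+1$ vertices realizes $S-\frac12$ for any $S\in\mathcal S$ with $k$ poles. To see this, make its top $u$ fast and set $r_u=-\frac12$. We need $-\sum_v r_v/T_v=2S/(1-2S)$. By the half-plane characterization, the right side belongs to $\mathcal S$, and it has $k$ poles. It is realized by $k$ children of $u$, or by a child and a grandchild through (3).

Let $n_{\rm I}$ and $n_{\rm II}$ be the numbers of vertices in branches of types I and II. We obtain the following functions $g^0$.

| Available branches | $g^0$ | Construction |
|---|---|---|
| $n_{\rm I}\ge1$, $n_{\rm II}\ge2$ | $g_1$ | (i) |
| $n_{\rm I}\ge2$, $n_{\rm II}\ge1$ | $g_2$ | (i) |
| Two of type III | $g_1$ | (ii) twice, splitting $455=263.5+191.5$ |
| Type III, $n_{\rm I}\ge1$ | $g_2$ | (ii) for the first two terms, (i) for the third |
| Type III, $n_{\rm II}\ge2$ | $g_1-\frac12$ | (iii) with $k=1$, and (i) |
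| Type III with at least three vertices, $n_{\rm II}\ge1$ | $g_2-\frac12$ | (iii) with $k=2$, and (i) |

Here $\mathcal F=\{n\}$, except that $\mathcal F=\{n,u\}$ is a negative two-cycle in the last two rows. Each branch used has as many slow vertices as its contribution has poles. Thus the roots of $\chi^0$ lie in $\{-1,-2,-3\}$, and Lemma 4(b) gives a witness.

Suppose that no row applies. Without a type III branch, we have $n_{\rm II}=0$, $n_{\rm I}=0$ or $n_{\rm I}=n_{\rm II}=1$, which are (T1), (T2) and (T4). With one, we have $n_{\rm I}=0$ and $n_{\rm II}\le1$, and the tree satisfies (T3) or (T5).

**Necessity.** Suppose that there is a witness. In case (T1), $A$ is diagonally similar to a negative definite symmetric matrix, so $A-\lambda E$ is Hurwitz. Case (T4) contradicts Lemma 3. In the other cases, we show that $\mathrm{Re}\,F'>0$ at every crossing, contradicting Lemma 2.

**Case (T2).** Here $F=s+\sum c_i/(s+y_i)$ with $c_i>0$. At a crossing, $\mathrm{Im}\,F=0$ gives $\sum c_i/(y_i^2+\omega^2)=1$. Hence $\mathrm{Re}\,F'(j\omega)=2\omega^2\sum c_i/(y_i^2+\omega^2)^2>0$.

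**Case (T5).** Here

$$
F=s+\frac e{s+z}+\frac cT,\qquad T=s+x+\frac d{s+y},
$$

with $c,d,e>0$. Since $A_{\rm circ}$ is Hurwitz, $z>0$ and $\beta:=x+y>0$. Rescale time so that the crossing has $\omega=1$. Put $X=e/(1+z^2)$, $Y=d/(1+y^2)$ and $K=c/|T(j)|^2$. Then $T(j)=\beta+(1-Y)(j-y)$, and $F(j)=-\kappa$ becomes

$$
K(1-Y)=1-X,\qquad \kappa+Xz=K\big((1-Y)y-\beta\big).
$$

Thus $(1-Y)y>\beta>0$. With $b=y-\beta/(1-Y)$, we obtain

$$
|y-b|<|y|,\qquad T(j)=(1-Y)(j-b),\qquad \kappa+Xz=(1-X)b .
$$

Apply $\mathrm{Re}\,\zeta^{-2}=|\zeta|^{-2}-2(\mathrm{Im}\,\zeta)^2|\zeta|^{-4}$ to the terms of

$$
F'=1-\frac e{(s+z)^2}-\frac c{T^2}+\frac{cd}{(s+y)^2T^2}.
$$

Since $\mathrm{Im}[(j+y)T(j)]=\beta$ and $1-X-K+KY=0$, this gives

$$
\tfrac12\mathrm{Re}\,F'(j)=\frac X{1+z^2}+\frac K{1+b^2}\Big(1-Y\frac{(y-b)^2}{1+y^2}\Big)>\frac X{1+z^2}+\frac{1-X}{1+b^2}.
$$

The right side is positive if $X\le1$. If $X>1$, then $|b|=(\kappa+Xz)/(X-1)>z$, and it is again positive.

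**Case (T3).** We may assume $n\ge3$, since otherwise (T2) holds. Then

$$
F=s+\frac cT,\qquad T=s+\delta+\sum_{i=1}^m\frac{c_i}{s+y_i},
$$

with $c,c_i>0$ and $y_1<\dots<y_m$. Subtracting a small positive multiple of $I$ from the witness, we may assume that all $y_i\ne0$. The $m+1$ zeros of $T$ are poles of $g$ and have negative real part. A real zero lies between any two consecutive poles, so $y_i>0$ for $i\ge2$.

With $t=\omega^2$, write $T(j\omega)=U(t)+j\omega W(t)$, where

$$
U=\delta+\sum\frac{c_iy_i}{y_i^2+t},\qquad W=1-\sum\frac{c_i}{y_i^2+t},\qquad W'>0 .
$$

Fix a crossing $(\kappa,\omega_1)$, and put $t_1=\omega_1^2$ and $V=U+\kappa W$. From $T(j\omega_1)=-c/(\kappa+j\omega_1)$ we get $V(t_1)=0$ and $W(t_1)=c/(\kappa^2+t_1)>0$. Moreover, $cF'=c-(\kappa+j\omega_1)^2T'$ at the crossing, and $T'(j\omega)=W+2tW'-2j\omega U'$. Hence

$$
c\,\mathrm{Re}\,F'(j\omega_1)=2t_1\big[W+(\kappa^2+t_1)W'-2\kappa V'\big]_{t=t_1}.
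$$

It therefore suffices to prove $\Phi(t_1)>0$, where

$$
\Phi(t):=-V'(t)=\sum\frac{c_i(y_i-\kappa)}{(y_i^2+t)^2}.
$$

Take the continuous argument of $T(j\omega)$ that tends to $\pi/2$ as $\omega\to\infty$. Counting zeros and poles shows that its value at $\omega=0$ is $0$ if $y_1>0$ and $-\pi$ if $y_1<0$.

- If $W(0)\ge0$, the argument stays in $[0,\pi]$. So $y_1>0$ and $U(0)>0$. Put $t_*=0$.
- If $W(0)<0$, let $t_*$ be the zero of $W$. The argument lies in $(-\pi,0)$ for $0<t<t_*$ and in $(0,\pi)$ for $t>t_*$. So $U(t_*)>0$.

In both cases, $t_*<t_1$ and $V(t_*)>0=V(t_1)$. Hence $\Phi(t_b)>0$ for some $t_b\in(t_*,t_1)$.

If $y_1\ge-\kappa$, every term of $(\kappa^2+t)^2\Phi(t)$ is non-decreasing in $t$, and $\Phi(t_1)>0$ follows.

Otherwise, let $\xi=-y_1>\kappa$ and $R_i=(\xi^2+t)/(y_i^2+t)$, so that $R_1=1$. Define

$$
f=\sum c_iy_iR_i^2=-(\xi^2+t)^2U',\qquad \tilde f=\sum c_i(y_i-\kappa)R_i^2=(\xi^2+t)^2\Phi .
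$$

Since $U(0)<0<U(t_*)$, the function $f$ is negative somewhere in $(0,t_*)$. Also $f(t_b)>\tilde f(t_b)>0$, so $f'$ is positive at some point before $t_b$. Every term of

$$
(\xi^2+t)^2f'=2\sum_{i\ge2}c_iy_i(y_i^2-\xi^2)R_i^3
$$

is non-decreasing, so $f'>0$ on $[t_b,\infty)$. Finally,

$$
\tilde f'-\Big(1-\frac\kappa\xi\Big)f'=\frac\kappa\xi\sum_{i\ge2}c_i(y_i-\xi)(R_i^2)'\ge0 .
$$

Thus $\tilde f(t_1)>\tilde f(t_b)>0$, and $\Phi(t_1)>0$. $\square$

### E. Proof of Theorem 3

The core of a subdivision is a subdivision of the core, so we assume strong connectivity.

(a) A single cycle is excluded by Theorem 1. If there is no negative cycle, all paths from $n$ to a given vertex have the same sign. Conjugating $A$ by the diagonal matrix of these signs makes its off-diagonal entries non-negative. By Perron–Frobenius monotonicity, $\alpha(A-\lambda E)\le\alpha(A)$, so there is no witness.

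(b) Let every arc carry at least three intermediates.

**Case 1: a negative cycle $C$ avoids $n$.** Apply Lemma 5 in the subdivision, with shortest paths and $\theta_k=\pi/|C|<\pi/2$. Since $\ell\ge3$, the angle $\ell\theta$ ranges over an interval longer than $\pi$. So (2) can be met for either $\sigma$.

In the remaining cases, all internal cycles are positive. Fix a negative cycle $Z$ through $n$. The union of $Z$ and an ear has exactly two cycles $Z,Z'$. Each contains an original arc that the other does not. We choose the slow internal vertices among the intermediates on these two arcs and make all other internal vertices fast.

**Case 2: another cycle contains $n$.** Follow it from $n$ until it first uses an arc outside $Z$, and then until it returns to $Z$. The latter part is an ear for which $Z'$ contains $n$. Make $n$ fast.

If $Z'$ is negative, one slow vertex on $Z$ and three on $Z'$, all of rate 1, realize $g_3$. If $Z'$ is positive, one slow vertex of rate 2 on $Z'$ and two of rate 3 on $Z$ realize $g_4$. Lemma 4(b) applies.

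**Case 3: $Z$ is the only cycle through $n$.** Take any ear. Then $Z'$ is positive and avoids $n$. Keep $n$ slow. Take two slow vertices of rate $y$ on $Z$ and $m$ slow vertices of rate $m$ on $Z'$, where $y$ and $m$ are fixed below. Set $w(Z')=km^m$ and $w(Z)=-c/m$, with $c=64\pi^5$. Since the two cycles intersect,

$$
p_\lambda^0=\frac{(s+m)^m}{\psi_\kappa(s)}\Big[1-k\Big(1+\frac sm\Big)^{-m}+\frac cm\psi_\kappa(s)\Big],\qquad \psi_\kappa(s)=\frac1{(s+y)^2(s+\kappa)} .
$$

As $y\to0$, we have $\mathrm{Re}\,\psi_{2\pi}(2\pi j)\to-1/(16\pi^3)$. We can therefore fix $y\in(0,2\pi)$ with

$$
-2c\,\mathrm{Re}\,\psi_{2\pi}(2\pi j)>4\pi^2>\frac{6cy}{(2\pi)^4}. \tag{4}
$$

First let $k=1$. The bracket vanishes when $(1+s/m)^m(1+c\psi_\kappa/m)=1$. Taking moduli shows that, along any sequence of roots $s_m$ on which $\psi_\kappa$ is bounded,

$$
2m\,\mathrm{Re}\,s_m+|s_m|^2=-2c\,\mathrm{Re}\,\psi_\kappa(s_m)+O(1/m). \tag{5}
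$$

Let $\kappa=y$, and suppose that there are roots with $\mathrm{Re}\,s_m\ge0$ for infinitely many $m$. By (5), they are bounded. A limit point $s_*$ satisfies $e^{s_*}=1$ and $|s_*|^2\le-2c\,\mathrm{Re}\,\psi_y(s_*)$. Since $\psi_y(0)>0$, the point $s_*$ is imaginary with $|s_*|\ge2\pi$. But then

$$
|\mathrm{Re}\,\psi_y(s_*)|\le|(s_*+y)^{-3}-s_*^{-3}|\le\frac{3y}{(2\pi)^4},
$$

which contradicts (4). So with $a_{\rm diff}=-y$, the polynomial $p_0^0$ is Hurwitz for large $m$.

Now let $\kappa=2\pi$. Near $2\pi j$, the bracket converges uniformly to $1-e^{-s}$. By Rouché's theorem, it has roots $s_m\to2\pi j$. By (4) and (5), they lie in $\mathbb C_+$ for large $m$.

Fix $m\ge3$ with both properties, and decrease $k$ slightly below 1. Both properties persist, and $\chi^0=(s+y)^2\big((s+m)^m-km^m\big)$ becomes Hurwitz. Lemma 4(a) gives a witness with negative diagonal. The number $m$ does not depend on the network, so we may take $\nu_0=m$. $\square$
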